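# Every Tractable First-Order Probabilistic Model Is Asymptotically Hierarchical

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable Markov logic (TML) achieves polynomial-time inference by organizing a domain into classes and parts. We show that tractability forces this organization. Consider any family of exchangeable distributions over relational worlds, of any arity and written in any language, for which some algorithm computes the probability of soft evidence in polynomial time. Unless P = NP, if the family converges as the domain grows, its limit is a class and part hierarchy. For projective models the representation is exact at every domain size. Under a slightly stronger complexity assumption convergence is not needed, and for every $k$ and $\epsilon$ one finite list of TML templates reproduces every tractable model, within $\epsilon$, on all queries about $k$ objects in large domains. The proof shows that every limit that is not a hierarchy makes inference NP-hard.

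## Introduction

A basic goal of statistical relational AI is to determine how much can be expressed without giving up efficient inference. Domingos and Webb (2012) proposed tractable Markov logic, in which each part of a domain draws a class and the class divides it into independent subparts. They showed that this simple scheme covers a wide range of tractable models, and called for general tractability results for first-order probabilistic logics. Later relational languages have kept the same architecture (Nath and Domingos 2015). This raises the question of whether any other architecture is possible.

Existing limits on tractability apply to particular formalisms. There are dichotomies for unions of conjunctive queries over probabilistic databases (Dalvi and Suciu 2012; Kenig and Suciu 2021) and for partition functions with finitely many spins (Bulatov and Grohe 2005; Cai and Chen 2017). Evidence on binary relations can make lifted inference hard (Van den Broeck and Davis 2012), and some two-variable sentences have no small decomposable circuits (Meng et al. 2026). Each of these results starts from a given form of model and takes it apart. None constrains a language that has not been invented yet. Niepert and Van den Broeck (2014) give conditions for tractability that are independent of the language, but they are only sufficient.

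Ideally we would have a necessary condition that applies to every language and every inference algorithm. There are reasons to doubt that one exists. Determinants give tractable distributions with no small sum-product network (Martens and Medabalimi 2014), and circuits with subtraction form a larger tractable class (Zhang, Juba, and Van den Broeck 2021). Moreover, an arbitrary model offers no formulas from which to build a reduction. It may have continuous hidden variables on tuples of objects, and it may change with the domain size.

In this paper we show that one feature of first-order models is enough: they treat unnamed objects alike. Under standard complexity assumptions, every large-domain limit of a tractable model with this symmetry is a class and part hierarchy. These hierarchies are exactly the limits of TML templates. Thus no tractable language can improve on TML in the probabilities it assigns, asymptotically, to queries about a bounded number of objects. Tractability here means exact inference under soft evidence, which all the usual tractable circuit languages support.

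The proof has two halves. We first use the factorization of multilinear polynomials to show that a limit is a hierarchy unless evidence can correlate facts about unrelated objects. We then show that any such correlation, however weak, can be used to solve three-dimensional matching. The reduction tolerates small constant errors, so it applies to finite models that are only close to the limit.

After reviewing the background, we define hierarchies and characterize them. We then prove the main theorem, derive its consequences for expressiveness, and discuss why its hypotheses are needed.

## Background

Fix a finite set of predicates with maximum arity $r\ge1$. Objects are positive integers, and $[n]=\{1,\dots,n\}$. The set of objects in a ground atom $a$ is $\arg(a)$. Let $\mathcal A(S)$ be the set of atoms with $\arg(a)\subseteq S$, and let $\mathcal A$ be the set of all atoms. A *world* $X$ assigns a value $X_a\in\{0,1\}$ to each atom. For a finite set $C$, let $\Gamma_C$ be the group of permutations that move finitely many objects and fix each object in $C$. A distribution over worlds is *exchangeable* if permuting the objects leaves it unchanged.

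A *model* is a sequence $(P_n)$ of exchangeable distributions on the worlds over $[n]$. For example, every Markov logic network without constants defines a model. A model *converges* to a distribution $\mu$ on infinite worlds if its marginal on $\mathcal A([k])$ converges to that of $\mu$ for every $k$. By compactness every model has limit points, and they are exchangeable. A model is *projective* if each $P_n$ is a marginal of a single $\mu$ (Jaeger and Schulte 2020).

A *product* is a function $F(X)=\prod_j f_j(X_{a_j})$ with finitely many factors, each depending on one atom. Its *weights* $f_j(0),f_j(1)$ may be complex. A product with nonnegative rational weights is called *evidence*, and it is *positive* if no weight is zero. Evidence includes both observed facts and weighted ground unit clauses.

A model is *tractable* if some algorithm, given $n$, evidence $F$ on $\mathcal A([n])$ and a precision $t$, computes $\mathbb E_{P_n}F$ within $2^{-t}$ in time polynomial in $n$, $t$ and the size of $F$. This is virtual evidence marginalization (Broadrick et al. 2025), relaxed to allow irrational probabilities.

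We use the Aldous–Hoover theorem (Aldous 1981; Hoover 1979; Kallenberg 2005, Theorem 7.22). Every exchangeable $\mu$ on infinite worlds can be generated from independent uniform variables $U_s$, one for each finite set $s$ of objects, by
$$X_a=\phi\big((U_{\{i_j:j\in I\}})_{I\subseteq[k]}\big).$$
Here $i_1,\dots,i_k$ are the distinct arguments of $a$ in order of appearance, and the Borel function $\phi$ depends only on the predicate and the pattern of equal arguments.

The *state* of a finite set $C$ is $(U_s)_{s\subseteq C}$. We write $\mathbb E_C$ for integration over all the other variables, and $\mu_C$ for the resulting conditional distribution. It has two properties:

- **(A1)** $\mu_C$ is $\Gamma_C$-invariant.
- **(A2)** Sets of atoms that share no objects outside $C$ are independent under $\mu_C$.

Let $F_1,\dots,F_k$ each depend on finitely many atoms, and let $F_1',\dots,F_k'$ be copies in which the objects outside $C$ are renamed apart. Then any conditioning that satisfies (A1) and (A2) gives
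$$\mathbb E\prod_j\mathbb E_CF_j=\mathbb E\prod_jF_j'.\tag{1}$$

Our reduction is from *gap matching*. The input is a 3-partite, 3-uniform hypergraph with $N$ vertices, all of degree between 1 and 3. The task is to estimate the size $\mathrm{opt}$ of its largest matching within $\gamma N$. This is NP-hard for some constant $\gamma>0$ (Kann 1991; Arora et al. 1998; Chlebík and Chlebíková 2006).

## Class and Part Hierarchies

We first state the architecture of TML in a form that does not depend on syntax. The *key* of a nonempty set of atoms is the set of objects that appear in all of them. A *part* is a nonempty set of atoms that is invariant under $\Gamma_C$, where $C$ is its key. For example, $\mathtt{Smokes(Anna)}$ together with all the atoms $\mathtt{Friends(Anna},y)$ is a part with key $\{\mathtt{Anna}\}$. The top part is $\mathcal A$, whose key is empty.

**Definition 1** *Let $B$ be a part with key $C$. A* class *of $B$ is a $\Gamma_C$-invariant distribution on $\{0,1\}^B$ such that:*

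1. *the atoms with $\arg(a)=C$ have fixed truth values;*
2. *the other atoms have a $\Gamma_C$-invariant partition into parts, called subparts, whose keys strictly contain $C$;*
3. *the subparts are independent, and each is distributed as a hierarchy.*

*A* hierarchy *on $B$ is a mixture of classes of $B$. It is* finite *if the mixtures at all levels are finite and have rational probabilities.*

The recursion ends because keys have at most $r$ elements. When no part is named, we mean the top part. As in TML, different classes may divide a part in different ways. Table 1 shows the possibilities for a single binary predicate.

| Subparts | Key | Generative process |
|---|---|---|
| $\{\mathtt{Link}(i,k):k\ne i\}$ | $\{i\}$ | Each sender draws a rate and sends links independently at that rate |
| $\{\mathtt{Link}(k,j):k\ne j\}$ | $\{j\}$ | Each receiver draws a rate and receives links independently at that rate |
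| $\{\mathtt{Link}(i,j),\mathtt{Link}(j,i)\}$ | $\{i,j\}$ | Pairs are independent and identically distributed |

*Table 1: Top-level classes for a directed graph without loops.*

A finite hierarchy is a template for a TML knowledge base (KB). Each $\Gamma_C$ has finitely many orbits of atoms, so each class has finitely many subparts up to renaming, and the template has a finite description. To instantiate it on $[n]$, create a sum node for each part and a product node for each class. The result is a complete and decomposable sum-product network of size $O(n^r)$. It is therefore tractable (Poon and Domingos 2011), and it is representable by a TML KB of size $O(n^r)$ (Domingos and Webb 2012, Theorem 3).

What a hierarchy cannot do is pass information along a link. In the usual model of friends and smokers, learning that Anna and Bob are friends correlates their smoking habits, even if all population-level parameters are known. The next definition isolates this effect.

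**Definition 2** *An exchangeable $\mu$ is* collective *if there are a finite set $C$, atoms $a,b$ with $\arg(a)\cap\arg(b)\subseteq C$, and positive evidence $F$ such that*
$$\Delta=\mathbb E_C[F]\,\mathbb E_C[FX_aX_b]-\mathbb E_C[FX_a]\,\mathbb E_C[FX_b]$$
*is nonzero with positive probability.*

By (1), $\mathbb E\Delta^2$ is a linear function of a finite marginal of $\mu$. It is thus continuous in $\mu$, and it is the same for every conditioning that satisfies (A1) and (A2).

**Theorem 1** *For an exchangeable distribution $\mu$ on infinite worlds, the following are equivalent: (a) $\mu$ is not collective; (b) $\mu$ is a hierarchy; (c) $\mu$ is a limit of finite hierarchies.*

*Proof.* (a) ⇒ (b). We show by downward induction on $|C|$ that, for each part $B$ with key $C$, the restriction of $\mu_C$ to $B$ is almost surely a class. There are countably many parts and countably many choices of $a,b,F$, so we may discard all exceptional null sets together.

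For finite $D\subseteq B$, let
$$p_D(\lambda)=\mathbb E_C\prod_{c\in D}(1+\lambda_cX_c).$$
This polynomial determines the distribution of the atoms in $D$. It is multilinear, so its irreducible factors have disjoint variables. Normalize the factors to have constant term 1. Setting the other variables to zero shows that each factor equals $p_{D'}$, where $D'$ is its own set of atoms. These sets are therefore independent. Atoms that occur in no factor are almost surely false.

Write $a\sim b$ if $a=b$ or if they occur in the same irreducible factor of some $p_D$. Enlarging $D$ cannot separate two such atoms, since a factorization survives setting the new variables to zero. Hence $\sim$ is an equivalence relation. Its blocks are independent, and by (A1) they are permuted by $\Gamma_C$.

We claim that distinct atoms $a,b$ in a block share an object outside $C$. Suppose not, and let $q$ be an irreducible factor of $p=p_D$ containing both. The polynomial $p\,\partial_a\partial_bp-\partial_ap\,\partial_bp$ does not depend on $\lambda_a$ or $\lambda_b$. At positive rational values of the other variables it is an instance of $\Delta$, so it vanishes identically. The cofactor of $q$ contains neither $\lambda_a$ nor $\lambda_b$, and canceling its square gives
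$$q\,\partial_a\partial_bq=\partial_aq\,\partial_bq.$$
Then $q$ divides one of two nonzero polynomials of lower degree, which is impossible.

The atoms with $\arg(a)=C$ are constant under $\mu_C$ and form singleton blocks. Let $B'$ be any other block. For each $a\in B'$, the group $\Gamma_{\arg(a)}\subseteq\Gamma_C$ fixes $a$ and so preserves $B'$. Now $\Gamma_S$ and $\Gamma_T$ generate $\Gamma_{S\cap T}$, because $(i\ j)=(i\ k)(j\ k)(i\ k)$ for a fresh object $k$. Thus $B'$ is invariant under $\Gamma_{C'}$, where $C'$ is its key, and it is a part. If $C'=C$, then $B'$ contains two atoms that share only $C$, contrary to the claim. So $C'\supsetneq C$. Finally, the distribution of $B'$ under $\mu_C$ is an average of its distributions under $\mu_{C'}$, which are classes by induction.

(b) ⇒ (c). We use downward induction on the key size. The closure of the finite hierarchies on a part is compact and convex, so it suffices to approximate a single class, with key $C$. Choose one subpart $B'$ from each $\Gamma_C$-orbit and approximate its distribution by finite hierarchies. Average each approximation over its images under the elements of $\Gamma_C$ that preserve $B'$. There are finitely many images, since an image is determined by the permutation of the key of $B'$. Averaging does not change the limit. Copy the result to the other subparts in the orbit and take the independent product.

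(c) ⇒ (a). By continuity of $\mathbb E\Delta^2$, it suffices to consider a finite hierarchy. Generate it from the top down, and condition on the classes of the parts whose keys lie in $C$. What remains is a set of constant atoms and a set of independent subparts, each with a key object outside $C$. This conditioning satisfies (A1) and (A2). Atoms $a,b$ that share no object outside $C$ cannot lie in the same remaining subpart. Since $F$ factors over the subparts, $\Delta=0$. □

## Tractability

We now show that tractable models cannot have collective limits. A model that does not converge may approach a limit point only at very sparse domain sizes. For such models we assume that *SAT is hard at all large lengths*: no polynomial-time algorithm decides all formulas of length at most $\ell$ in a padded input of length $\ell$, for infinitely many $\ell$.

**Theorem 2** *Let $(P_n)$ be a tractable model.*

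*(i) If $\mathrm P\ne\mathrm{NP}$ and the model converges, its limit is a hierarchy. In particular, if the model is projective, each $P_n$ is exactly a marginal of one hierarchy.*

*(ii) If SAT is hard at all large lengths, every limit point of the model is a hierarchy.*

The proof proceeds as follows:

1. *Interaction.* A correlation between two atoms yields an interaction among three disjoint sets of objects (Lemma 1).
2. *Gadgets.* Complex weights cancel all effects of lower order, giving gadgets for vertices and hyperedges (Lemma 2).
3. *Matchings.* Any system close to these gadgets measures the size of the largest matching (Lemma 3).
4. *Reduction.* Further evidence concentrates a finite model on the worlds where the gadgets work, and interpolation removes the complex weights.

A *conjunction* below is a product of variables $X_a$, possibly empty.

**Lemma 1** *Let $\mu$ be collective. There are disjoint finite sets $C,S_1,S_2,S_3$ with union $R$, a finite set $D$ of atoms, positive rationals $\lambda_c$, an integer $d\ge1$, and conjunctions $M_i$ over $\mathcal A(C\cup S_i)$ with the following property. If $\psi$ is the coefficient of $\tau^d$ in $\log\mathbb E_R\prod_{c\in D}(1+\tau\lambda_cX_c)$, then*
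$$\mathbb E\Big[\psi\prod_{i=1}^3(M_i-\mathbb E_CM_i)\Big]\ne0.$$

*Proof.* Let $C_0,a,b,F$ witness Definition 2. After rescaling, $F$ is a product of factors $1+w_cX_c$ over distinct atoms, with $w_c>-1$. Make four copies $F_1,\dots,F_4$ of $F$, together with $a$, keeping the objects in $C_0\cup\arg(b)$ and renaming all others apart. Let $S_i$ be the $i$th copy of $\arg(a)\setminus C_0$, and let $R_0=C_0\cup S_1\cup\dots\cup S_4$. Let $D$ consist of $b$ and the atoms of the $F_i$, and put
$$p(\lambda)=\mathbb E_{R_0}\prod_{c\in D}(1+\lambda_cX_c).$$
Let $u_i$ be the family of variables $U_s$ with $s\subseteq C_0\cup S_i$ and $s\not\subseteq C_0$. No atom in $D$ mentions two of the $S_i$. Hence $p$ depends only on the state of $C_0$ and on the independent families $u_1,\dots,u_4$.

Fix a state of $C_0$ with $\Delta\ne0$. The posterior
$$\beta_i(u_i)=\mathbb E_{R_0}[F_iX_b]\,/\,\mathbb E_{R_0}[F_i]$$
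is not almost surely constant. Indeed, $u_i$ determines the $i$th copy of $X_a$, so a constant posterior would give $\Delta=0$. Draw two independent samples $u_i^0,u_i^1$ of each $u_i$. With positive probability, $\beta_i(u_i^0)\ne\beta_i(u_i^1)$ for all four $i$. Assume this event. For $x\in\{0,1\}^4$, let $p_x$ be the polynomial obtained from $u_1^{x_1},\dots,u_4^{x_4}$.

The variable $\lambda_b$ occurs in $p_{0000}$, since its coefficient $\mathbb E_{C_0}X_b$ is nonzero when $\Delta\ne0$. Let $q$ be the irreducible factor containing it, and let $m(x)\in\{0,1\}$ be the multiplicity of $q$ in $p_x$. If $q$ divides $p_x$, then $\partial_bp_x/p_x=\partial_bq/q$. Evaluating $(1+\lambda_b)\partial_bp_x/p_x$ at the weights of $F_i$, with zero on the other atoms, gives $\beta_i(u_i^{x_i})$. Therefore $m$ is 1 at the origin and 0 at each unit vector.

It follows that the multilinear polynomial representing $m$ has degree at least 3. Otherwise
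$$m(x)=1-\sum_ix_i+\sum_{i<j}c_{ij}x_ix_j,$$
where $m\ge0$ forces every $c_{ij}\ge1$, and then $m(1,1,1,1)\ge3$. So the alternating sum of $m$ over some three-dimensional face of the cube is nonzero. On this face, the product of the $p_x$ over even vertices differs from the product over odd vertices, because $q$ divides them to different powers. The two products differ at some positive rational $\lambda$. Hence, for some $d\ge1$, the alternating sum of the coefficients of $\tau^d$ in $\log p_x(\tau\lambda)$ is nonzero.

There are countably many choices of face, $\lambda$ and $d$, so one choice works with positive probability over the state of $C_0$ and the samples. Fix it, and renumber so that the face varies coordinates 1, 2 and 3. Let $\psi$ be the coefficient of $\tau^d$ in $\log p(\tau\lambda)$. Let $A_i$ integrate out all $U_s$ with $s\cap S_i\ne\emptyset$. Then $\Pi=(I-A_1)(I-A_2)(I-A_3)$ is an orthogonal projection on $L^2$. If $\Pi\psi=0$, then $\psi$ is a sum of functions each omitting one of $u_1,u_2,u_3$, and its alternating sum vanishes almost surely. Thus $\Pi\psi\ne0$.

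It remains to detect this with observable conjunctions. The function $\psi$ is a polynomial in the moments $\mathbb E_{R_0}\prod_{c\in D'}X_c$, for $D'\subseteq D$. Take $J$ copies of $D$ that keep $R_0$ and otherwise use disjoint fresh objects. Replace each moment by its empirical average over the copies, and call the result $\psi_J$. By (A1) and (A2), $\psi_J\to\psi$ in $L^2$. So $\mathbb E[\psi\,\Pi\psi_J]\ne0$ for some $J$.

Let $C$ consist of $C_0$, $S_4$ and the fresh objects. These fresh objects do not occur in $D$, so replacing $R_0$ by $R$ does not change $\psi$. Each atom of $\psi_J$ lies in some $\mathcal A(C\cup S_i)$ with $i\le3$. Thus $\psi_J$ is a linear combination of terms $M_1M_2M_3$ of the required form. Since $\Pi(M_1M_2M_3)=\prod_i(M_i-\mathbb E_CM_i)$, one of these terms satisfies the lemma. □

A *placement* of a set of objects is an injective map from it into the domain. In the next lemma, everything except the gadgets themselves is fixed before $\sigma$ is chosen.

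**Lemma 2** *Let $\mu$ be collective, with $C,S_i,R$ as in Lemma 1. There are a finite set $Q$ disjoint from $R$, a constant $K\ge1$, and a distribution $\pi$ on the worlds over $R\cup Q$ such that the marginal of $\mu_C$ falls in every neighborhood of $\pi$ with positive probability. Moreover, for arbitrarily small $\sigma>0$ there are products $g_i$ on $\mathcal A(C\cup S_i)$ with rational weights, and a product $H$ on $\mathcal A(R\cup Q)$ with algebraic weights, satisfying:*

- **(G1)** *$|g_i|\le K$ and $\sigma^2<\mathbb E_\pi g_i<2\sigma^2$.*
- **(G2)** *$\operatorname{Re}\mathbb E_\pi[(H-1)g_1g_2g_3]>\sigma^5/K$.*
- **(G3)** *In any world, fix a placement of $R$ and a finite set $V$ of other objects. If $|V|$ exceeds a threshold depending only on $\sigma$, the average of $H$ over the placements of $Q$ in $V$ is real and within $K\sigma^5$ of 1.*

*Proof.* Make $d$ copies of $D$ that keep $R$ and rename the other objects apart. Let $Q$ be the set of renamed objects, and write $c^{(j)}$ for the $j$th copy of $c$. By Lemma 1, the quantity
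$$\alpha=\mathbb E_C\Big[\psi\prod_i(M_i-\mathbb E_CM_i)\Big]$$
is nonzero with positive probability. The marginal of $\mu_C$ on $\mathcal A(R\cup Q)$ almost surely lies in the support of its own distribution. Fix a state of $C$ with both properties, and let $\pi$ be that marginal.

For this state, choose the $M_i$ with the fewest atoms in total subject to $\alpha\ne0$. None is constant, so we can remove an atom and write $M_i=M_i'X_{a_i}$ with $\mathbb E_CM_i'>0$. Put $\theta_i=\mathbb E_CM_i/\mathbb E_CM_i'$ and
$$g_i^0=M_i'(X_{a_i}-\theta_i)=(M_i-\mathbb E_CM_i)-\theta_i(M_i'-\mathbb E_CM_i').$$
Each $g_i^0$ is a product with mean zero, and minimality gives $\mathbb E_C[\psi g_1^0g_2^0g_3^0]=\alpha$. Negate $g_1^0$ if necessary to make this expectation $|\alpha|$. Moving each $\theta_i$ by $O(\sigma^2)$ to a suitable rational value gives products $g_i$ satisfying (G1).

Let $\tau>0$ be a small rational, define $\sigma$ by $\sigma^5=\tau^d$, and let $\omega$ be a primitive $d$th root of unity. Set
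$$H=\prod_{j=0}^{d-1}\prod_{c\in D}\big(1+\omega^j\tau\lambda_cX_{c^{(j)}}\big).$$
For any distribution $\rho$ on $\{0,1\}^D$, let $h_\rho(z)=\mathbb E_\rho\prod_c(1+z\lambda_cX_c)$. The functions $\log h_\rho$ are analytic and uniformly bounded on a disc around zero that does not depend on $\rho$. Summing over the roots of unity removes all powers not divisible by $d$. If $\psi_\rho$ is the coefficient of $z^d$ in $\log h_\rho$, then, uniformly in $\rho$,
$$\prod_{j=0}^{d-1}h_\rho(\omega^j\tau)=1+d\psi_\rho\sigma^5+O(\sigma^{10}).\tag{2}$$
The copies of $D$ are independent given the state of $R$, which determines the $g_i$. Hence $\mathbb E_\pi[(H-1)g_1g_2g_3]=d|\alpha|\sigma^5+O(\sigma^7)$, giving (G2).

For (G3), first place the renamed objects of each copy in $V$ independently of the other copies. The average of $H$ is then the left side of (2) for some $\rho$. Requiring the placements to be disjoint changes the average by $O(1/|V|)$. Finally, exchanging copy $j$ with copy $-j \bmod d$ permutes the placements of $Q$ and conjugates $H$, so the average is real. A single large $K$ serves for all small $\sigma$. □

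The gadgets take both signs, so we must rule out cancellation. The exponents 2 and 5 are chosen for this purpose. A hyperedge costs $\sigma^5$, which is better than leaving three vertices uncovered ($\sigma^6$) and worse than leaving two uncovered ($\sigma^4$). Large matchings therefore dominate, and overlapping hyperedges are a small correction.

**Lemma 3** *Take a gap matching instance, with independent random variables $\zeta_v$ on its vertices. Let $g_v$ be a real function of $\zeta_v$, and let $f_e$ be a real function of $(\zeta_v)_{v\in e}$. Suppose that*
$$|g_v|\le K,\quad \sigma^2\le\mathbb Eg_v\le2\sigma^2,\quad |f_e|\le K\sigma^5,\quad \mathbb E\Big[f_e\prod_{v\in e}g_v\Big]\ge\sigma^5/K,$$
*where $K\ge1$ and $K^{16}\sigma\le10^{-4}$. Let $G=\mathbb E\big[\prod_vg_v\prod_e(1+f_e)\big]$ and $K_1=8K^4$. Then*
$$K_1^{-N}\le G/\sigma^{2N-\mathrm{opt}}\le K_1^N.$$

*Proof.* Order the edges. For a matching $\mathcal M$, let $\mathcal M^+$ be the set of edges that meet an earlier edge of $\mathcal M$. The greedy matching of an edge set $J$ is $\mathcal M$ exactly when $\mathcal M\subseteq J\subseteq\mathcal M\cup\mathcal M^+$. Expanding the product over edges therefore gives $G=\sum_{\mathcal M}G_{\mathcal M}$, where
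$$G_{\mathcal M}=\mathbb E\Big[\prod_vg_v\prod_{e\in\mathcal M}f_e\prod_{e\in\mathcal M^+}(1+f_e)\Big].$$

Fix $\mathcal M$. Call its edges and its uncovered vertices *sites*. Put $w_s=f_e\prod_{v\in e}g_v$ if the site $s$ is an edge $e$, and $w_s=g_v$ if it is a vertex $v$. The normalized weight $\hat w_s=w_s/\mathbb Ew_s$ is bounded in absolute value by $K^5$ in the first case and by $K\sigma^{-2}$ in the second. For $J\subseteq\mathcal M^+$, let $T(J)$ be the set of sites it touches, and let
$$z(J)=\mathbb E\Big[\prod_{e\in J}f_e\prod_{s\in T(J)}\hat w_s\Big].$$
An edge of $\mathcal M^+$ touches at most three sites, of which at most two are vertices. Thus $|z(J)|\le(K^{16}\sigma)^{|J|}\le10^{-4|J|}$. Call two edges adjacent if they touch a common site. By independence, $z$ is multiplicative over connected components.

For a set $\Lambda$ of sites, let $\Xi(\Lambda)=\sum_{J:T(J)\subseteq\Lambda}z(J)$, so that $\Xi(\emptyset)=1$. We show by induction on $|\Lambda|$ that $\Xi(\Lambda)/\Xi(\Lambda\setminus\{s\})\in[\frac12,\frac32]$ for each $s\in\Lambda$. Separating the component that touches $s$ gives
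$$\Xi(\Lambda)=\Xi(\Lambda\setminus\{s\})+\sum_Jz(J)\,\Xi(\Lambda\setminus T(J)),$$
where $J$ ranges over connected sets with $s\in T(J)\subseteq\Lambda$. A site is touched by at most 9 edges, and an edge has at most 27 neighbors. Walking around a spanning tree shows that at most $9\cdot27^{2j-2}\le729^j$ of these sets have size $j$. Each touches at most $2j$ sites besides $s$, so by induction $0<\Xi(\Lambda\setminus T(J))\le4^j\,\Xi(\Lambda\setminus\{s\})$. The ratio thus differs from 1 by at most $\sum_{j\ge1}0.2916^j<\frac12$.

Since $G_{\mathcal M}=\Xi(\text{all sites})\prod_s\mathbb Ew_s$, we obtain
$$(2K)^{-N}\le G_{\mathcal M}/\sigma^{2N-|\mathcal M|}\le(4K^4)^N.$$
All these terms are positive, and there are at most $2^N$ matchings. The lemma follows. □

*Proof of Theorem 2.* Suppose that $P_n\to\mu$ along an infinite set $\mathcal I$, and that $\mu$ is not a hierarchy. By Theorem 1 it is collective. We show that, for all large $n\in\mathcal I$, inference in $P_n$ solves gap matching whenever $N^4\le n$. We may assume that $N$ exceeds any given constant.

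*Constants.* Take the objects of Lemma 2. Let $y$ range over the worlds on $R\cup Q$ with $\pi(y)>0$, and let $\kappa=\prod_y\pi(y)^{-1}$. Write $\|\cdot\|$ for total variation distance. Make the following choices in order.

1. Choose $\sigma$ small enough for Lemma 3, with $\log(4\kappa K_1)<\frac\gamma2\log(1/\sigma)$. Put $\epsilon=\sigma^2/(8K_1^2)$.
2. Choose $\eta>0$ so that (G1) and (G2) hold for every distribution within $2\eta$ of $\pi$.
3. Choose $L$ with $\kappa e^{-2L\eta^2}\le\epsilon$. Put $\ell_y=\lceil L\pi(y)\rceil$ and $W(\rho)=\prod_y\rho(y)^{\ell_y}$.
4. Choose $0<\eta'\le\eta$ so that moving each argument of $W$ by at most $2\eta'$ within $[0,1]$ changes $W$ by at most $\epsilon W(\pi)$.

These constants depend only on $\mu$. By Pinsker's inequality, every distribution $\rho$ satisfies
$$W(\rho)\le\kappa W(\pi)e^{-L\,\mathrm{KL}(\pi\|\rho)}\le\kappa W(\pi)e^{-2L\|\rho-\pi\|^2}.\tag{3}$$

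*Construction.* We build a product $F$ from pieces that all share the objects in $C$.

- For each vertex $v$ on side $i$, take a fresh copy $S_v$ of $S_i$ and include the corresponding copy $g_v$ of $g_i$.
- For each edge $e$, take a fresh copy $Q_e$ of $Q$. Include the copy $H_e$ of $H$ on $C$, $Q_e$ and the three sets $S_v$ with $v\in e$.
- For each $y$, include $N\ell_y$ *tests*. A test is a copy of the indicator of $y$ whose objects outside $C$ are fresh.

Let $Z=\mathbb E_{P_n}F$. We will prove that
$$(4\kappa K_1)^{-N}\le\frac{Z}{W(\pi)^N\sigma^{2N-\mathrm{opt}}}\le(4\kappa K_1)^N.\tag{4}$$

*Averaging.* Assign to each vertex, edge and test its own group of $N^2$ objects in $[n]\setminus C$. This uses $O(N^3)$ objects. Place the fresh objects of each piece uniformly in its group, independently across groups. By exchangeability, every placement has the same expectation $Z$. Averaging over placements first, with the world $X$ fixed, gives
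$$Z=\mathbb E_{P_n}[T(X)G(X)].$$
Here $T(X)\ge0$ is the product of the probabilities of passing the tests, and $G(X)$ is the average of $\prod_vg_v\prod_eH_e$.

The quantity $G(X)$ has the form in Lemma 3: $\zeta_v$ is the placement of $S_v$, and $1+f_e$ is the average of $H_e$ over the placement of $Q_e$. By (G3), $f_e$ is real and $|f_e|\le K\sigma^5$. In particular, $G(X)$ is real and $|G(X)|\le K_1^N$ in every world.

*Regular worlds.* Let $\rho_X$ be the distribution of the world induced on $R\cup Q$ when $C$ stays fixed and the other objects are placed uniformly in $[n]\setminus C$. Each test defines a similar distribution using its own group. So does each edge, using its own group and those of its three vertices. Call $X$ *regular* if all these distributions are within $\eta'$ of $\rho_X$.

By exchangeability, the probability of regularity is unchanged if the groups are chosen at random. Given $X$, each entry of each of these distributions then has the corresponding entry of $\rho_X$ as its mean. It depends on at most $4N^2$ group members, and it changes by $O(N^{-2})$ when one member is replaced or two are exchanged. Reveal the members one at a time. Azuma's inequality and a union bound show that $X$ is irregular with probability $e^{-\Omega(N^2)}$, uniformly in $n$.

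We also need $\rho_X$ to be near $\pi$ with constant probability. A fixed number of independent placements are disjoint outside $C$ with probability $1-O(1/n)$. By (1), the joint moments of $\rho_X$ therefore converge along $\mathcal I$ to those of the marginal of $\mu_C$. These are bounded random vectors, so they converge in distribution. By the choice of $\pi$, there is a constant $\delta>0$ such that, for all large $n\in\mathcal I$ and large $N$,
$$P_n\big(X\text{ is regular and }\|\rho_X-\pi\|<\eta'\big)\ge\delta.\tag{5}$$

*Estimating $Z$.* In a regular world, $T(X)^{1/N}$ is the value of $W$ at a point within $\eta'$ of $\rho_X$ in each coordinate. Hence $T(X)^{1/N}\le W(\rho_X)+\epsilon W(\pi)$. On the event in (5), we also have $T(X)^{1/N}\ge W(\pi)/2$. There are three kinds of world.

First, suppose $X$ is regular and $\|\rho_X-\pi\|\le\eta$. The distribution of every edge is within $2\eta$ of $\pi$, and every vertex lies in an edge, so Lemma 3 applies. By (3) and (5), these worlds contribute between $\delta(2K_1)^{-N}$ and $(2\kappa K_1)^N$ times $W(\pi)^N\sigma^{2N-\mathrm{opt}}$.

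Second, suppose $X$ is regular and $\|\rho_X-\pi\|>\eta$. Then (3) gives $T(X)\le(2\epsilon W(\pi))^N$. These worlds contribute at most $(4K_1)^{-N}W(\pi)^N\sigma^{2N}$ in absolute value.

Third, the irregular worlds contribute at most $K_1^Ne^{-\Omega(N^2)}$ in absolute value.

The last two contributions are negligible compared with the first, which proves (4). By the choice of $\sigma$, knowing $Z$ within a factor of 2 determines $\mathrm{opt}$ within $\gamma N$. This requires $\log W(\pi)$ and $\log\sigma$ only to constant precision, so the reduction has a finite description even if $\mu$ is not computable.

*Computing $Z$.* The product $F$ has $m=O(N)$ factors, drawn from a fixed list $f^1,\dots,f^k$. Let $n_j(X)$ count the occurrences of $f^j$ on true atoms. Then $F$ is a known function of these counts, and their joint probabilities are the coefficients of
$$\mathbb E_{P_n}\prod_{j=1}^kz_j^{n_j(X)}.$$
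At each point of $\{1,2,4,\dots,2^m\}^k$, this polynomial is the expectation of positive evidence. Since $k$ is constant, interpolation recovers its coefficients with polynomially many queries, and it amplifies errors by at most $2^{\mathrm{poly}(N)}$. Because $|F|\le e^{O(N)}$ and $Z\ge e^{-O(N)}$, polynomially many bits of precision give $Z$ within a factor of 2.

*Conclusion.* In case (i), $\mathcal I$ contains all integers, and taking $n=N^4$ solves gap matching in polynomial time. In case (ii), choose an integer $c$ such that formulas of length at most $\ell$ reduce to instances with $N^4\le\ell^c$. On an input of length $\ell$, try every $n\in[\ell^c,(\ell+1)^c]$, using $P_n$ and self-reduction to search for a satisfying assignment. Accept only if one is found. This polynomial-time algorithm is correct whenever the interval contains a large element of $\mathcal I$, which happens for infinitely many $\ell$. □

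## Expressiveness

Theorems 1 and 2 together say that TML is asymptotically as expressive as any tractable language. The approximation is uniform: the templates needed do not depend on the model or on the running time of its inference algorithm.

**Theorem 3** *Suppose SAT is hard at all large lengths. For every $k$ and $\epsilon>0$ there is a finite list of finite hierarchies with the following property. For every tractable model and all sufficiently large $n$, some hierarchy in the list agrees with $P_n$ within $\epsilon$ on every event determined by the atoms over $k$ objects. This hierarchy is representable on $[n]$ by a TML KB of size $O(n^r)$.*

*Proof.* The marginals of finite hierarchies on $\mathcal A([k])$ lie in a finite-dimensional simplex. Choose a finite $\epsilon/2$-net among them in total variation. If infinitely many $P_n$ were farther than $\epsilon$ from the net, some limit point would be at distance at least $\epsilon$. By Theorems 1 and 2, every limit point is within $\epsilon/2$. Exchangeability extends the bound from $[k]$ to any $k$ objects. □

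For many generative models no approximation is involved. A *latent fact model* has finitely many hidden predicates, whose ground atoms are independent with a rational probability for each predicate. Each observed predicate is defined from the hidden ones by a quantifier-free formula. Examples include directed stochastic block models with rational parameters, and their analogs of any arity with hidden classes on tuples.

**Theorem 4** *Every latent fact model is either exactly a finite hierarchy, and hence a TML KB at every domain size, or has NP-hard inference.*

*Proof.* The model is projective. If it is collective, the reduction in Theorem 2 applies. Otherwise, take the state of $C$ to be the values of the hidden atoms over $C$. This conditioning satisfies (A1) and (A2), so $\Delta$ vanishes for it by (1). The proof of (a) ⇒ (b) in Theorem 1 now applies unchanged. Each state takes finitely many values with rational probabilities, so the resulting hierarchy is finite. □

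Domingos and Webb (2012) observed that TML cannot compactly represent arbitrary networks. We can now list the network models that any tractable language can represent in the limit.

**Theorem 5** *Every hierarchy on directed graphs without loops is a mixture of processes from Table 1. Every hierarchy on simple undirected graphs is a mixture of Erdős–Rényi graphs. Under the hypotheses of Theorem 2, these are therefore the only limits of tractable network models.*

*Proof.* Consider a top-level class, ignoring the false atoms $\mathtt{Link}(i,i)$. The subpart containing $\mathtt{Link}(1,2)$ has key $\{1\}$, $\{2\}$ or $\{1,2\}$. If the key is $\{1\}$, the subpart contains all $\mathtt{Link}(1,k)$ by invariance. It contains no $\mathtt{Link}(k,1)$, since that atom lies in a subpart with key $\{k\}$. The rows are thus independent and identically distributed. Within a class of a row, each link forms its own subpart, and by invariance all links have the same probability. The key $\{2\}$ is symmetric, and the key $\{1,2\}$ gives independent pairs.

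For undirected graphs, the first two cases make $\mathtt{Link}(1,2)$ and $\mathtt{Link}(2,1)$ both independent and equal, hence constant. So in every case the edges are independent with a common probability. □

For example, consider the random graph generated by any measurable graphon. In a mixture of Erdős–Rényi graphs, a given four-cycle is as likely as four given disjoint edges, and only constant graphons have this property (Chung, Graham, and Wilson 1989; Lovász 2012). Inference is therefore NP-hard for every graphon that is not almost everywhere constant. No assumption of smoothness or finite rank is needed.

## Extensions and Discussion

The reduction queries only evidence made of factors $1+X_a$. Up to a constant, such a factor is the likelihood of a positive report from a source that is right two times out of three. Theorem 2 therefore also holds for ordinary observed facts, provided they include repeated independent reports from such a source.

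The main qualifications in the theorem cannot be dropped.

- *Soft evidence is needed.* Give each object a hidden fair bit, and link two objects when their bits differ. By Theorem 5 this is not a hierarchy. Yet the probability of any set of observed links and non-links can be computed by Gaussian elimination. Broadrick et al. (2025) use parity constraints in a similar way to separate the two kinds of evidence.
- *High precision is needed.* For the graphon $(u+v)/2$, the probability of evidence is the integral over a cube of a product of nonnegative affine functions. The integrand is log-concave, so it has a randomized approximation scheme (Lovász and Vempala 2006).
- *Passing to the limit is needed for models that are not projective.* Uniform spanning trees are tractable by the matrix-tree theorem, but have no polynomial-size sum-product network (Martens and Medabalimi 2014). Their limit is the empty graph.

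As the last example shows, our results do not constrain structure that disappears in the limit, such as the arrangement of a sparse relation. We also do not claim that every model with a hierarchical limit is tractable.

The closest earlier results are the dichotomies of Dalvi and Suciu (2012) and Bulatov and Grohe (2005). Our keys play the role of the root variables of hierarchical queries, and Definition 2 is related to the rank-one condition for tractable partition functions. Within their formalisms those results give #P-hardness, which is stronger than the NP-hardness we obtain for arbitrary models. Austin and Panchenko (2014) represent arrays that are assumed to have the symmetries of a tree. Here the tree is derived from the complexity of inference.

Several tools in the proofs are borrowed. The derivative test for factors of a multilinear polynomial appears in Shpilka and Volkovich (2010). The degree argument in Lemma 1 is a small case of the relation between sensitivity and degree (Nisan and Szegedy 1994). The induction in Lemma 3 is the standard one for polymer models (Dobrushin 1996). Beame et al. (2015) use interpolation to remove negative weights in first-order model counting.

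## Conclusion

Class and part hierarchies were introduced as a sufficient condition for tractable first-order probabilistic inference. We have shown that, in the limit of large domains, they are also necessary. Any limit in which evidence can correlate otherwise unrelated objects makes inference NP-hard, and all other limits are approximated by TML templates.

Open problems include finding the rate of convergence in Theorem 3, proving an analog for sparse relations, and classifying the additional models that become tractable when evidence is noise-free or inference is approximate.
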